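\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\overline{\phi}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Poincar\'e constant of a large network]{The Poincar\'e constant of a large network of spiking neurons with generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
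We study how the Poincar\'e constant of the pure jump Galves--L\"ocherbach model depends on the network, for a positive, nondecreasing, Lipschitz intensity. Suppose that $N$ neurons are all connected by weights of order $1/N$, that the coupling is weak and that the intensity grows linearly. Then, for almost every choice of the weights, the Poincar\'e constant has exact order $N\log N$, while the $L^2$ relaxation time has exact order $\sqrt{\log N}$. The lower bounds hold at every coupling strength. For a bounded intensity, weak coupling and generic weights on reciprocal connections, the Poincar\'e constants of a family of networks are bounded if and only if the degrees are bounded.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find the size of the best constant $C_P$ in the Poincar\'e inequality
\[
\Var_\mu(f)\le C_P\,\mu(\Gamma(f,f))
\]
for the invariant measure $\mu$ of the pure jump Markov process (PJMP) considered by Hodara and Papageorgiou in \cite{HP2}. This process is a finite version of the neural network of Galves and L\"ocherbach \cite{GL}. In \cite{HP2} the network is fixed. We ask whether $C_P$ remains bounded as the network grows.

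At weak coupling one expects that it does, since every neuron is reset at a rate bounded from below and hardly affects the rates of the others. For a typical fully connected network this expectation is wrong. If the intensity grows linearly, the coupling is weak, and the weights are generic and of order $1/N$, we obtain
\[
C_P\asymp N\log N,\qquad \trel\asymp\sqrt{\log N},
\]
where $\trel$ is the relaxation time in $L^2(\mu)$. The obstruction comes from the number of synapses and persists however weak they are. With generic weights, a single neuron with $d\ge2$ targets forces
\[
C_P\ge c\,d,
\]
where $c$ depends only on an upper bound for the coupling strength. In the opposite direction, we show that $C_P$ is bounded independently of $N$ on weakly coupled networks of bounded degree with bounded intensity.

\subsection{the neuroscience framework}
Each neuron carries a membrane potential, which determines the rate at which it spikes. A spike returns the potential of that neuron to zero and raises the potential of each of its targets by a synaptic weight. Nothing moves between spikes. The potential of a neuron is therefore a weighted count of the spikes that it has received since it last fired.

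It follows that a spike is recorded by all its targets, and that the record survives until the last of them has fired. If the weights satisfy no rational relation, each target also records who the sender was. By comparing the targets one can then date a past spike very precisely. This date moves steadily into the past, with very little noise. Such a motion brings the process to equilibrium, but the carr\'e du champ, which measures quadratic variation, barely detects it.

\subsection{the model}
Let the intensity function $\phi:\R_+\to\R_+$ satisfy
\begin{equation}\label{phi}
\phi(0)=1,\qquad 0\le\phi(y)-\phi(x)\le\kappa(y-x)\quad\text{for }0\le x\le y.
\end{equation}
The first condition only fixes the unit of time. Up to this choice, (\ref{phi}) includes the affine intensities $\delta+cx$, which satisfy the hypotheses $\phi\ge\delta$ and $\phi(x)>cx$ of \cite{HP2}. Let $N\ge2$, and let the weights $W_{i\to j}\ge0$, with $W_{i\to i}=0$, satisfy
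\begin{equation}\label{weights}
\max_j\sum_iW_{i\to j}\le w,\qquad \max_i\sum_jW_{i\to j}\le w
\end{equation}
for some $w>0$. We call $\theta=\kappa w$ the \emph{coupling strength}, and we call $j$ a \emph{target} of $i$ if $W_{i\to j}>0$. The PJMP $X_t\in\R_+^N$ has generator
\begin{equation}\label{gen}
\Ge f=\sum_{i=1}^N\phi_i\nabla_if,\qquad \phi_i(x)=\phi(x^i),\qquad \nabla_if=f\circ\Delta_i-f,
\end{equation}
where $(\Delta_ix)^i=0$ and $(\Delta_ix)^j=x^j+W_{i\to j}$ for $j\ne i$. We write $P_t$ for the semigroup and $\bphi=\sum_i\phi_i$ for the total rate.

The configuration $\Delta_N\cdots\Delta_1x$ does not depend on $x$. The configurations reachable from it form a countable irreducible class $\Omega$, which the process has entered by the time every neuron has spiked. We take $\Omega$ as the state space. It carries a unique invariant probability measure $\mu$ (see Section \ref{sec:prelim}). On $\Omega$,
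\begin{equation}\label{counts}
x^j=\sum_in_{ij}W_{i\to j},
\end{equation}
where $n_{ij}$ is the number of spikes of $i$ since the last spike of $j$.

We say that the weights are \emph{generic} if, for each $j$, the nonzero weights entering $j$ are linearly independent over the rationals. On any given graph, Lebesgue almost every choice of weights is generic. For generic weights, $x^j$ determines $n_{ij}$ whenever $j$ is a target of $i$.

\subsection{Poincar\'e inequalities for fully connected networks}
The carr\'e du champ and the energy are
\[
\Gamma(f,f)=\frac12\sum_i\phi_i(\nabla_if)^2,\qquad \En(f)=\mu(\Gamma(f,f)).
\]
Let $C_P\in[0,\infty]$ be the least constant such that $\Var_\mu(f)\le C_P\En(f)$ for all bounded $f$. By truncation, the inequality then holds on $L^2(\mu)$. We also put
\[
\trel=\inf\left\{t:\ \Var_\mu(P_tf)\le\tfrac14\Var_\mu(f)\text{ for all bounded }f\right\}.
\]

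The closest earlier works are \cite{HP1}, for potentials confined to a compact set, and \cite{HP2}, for unbounded potentials. A modified log-Sobolev inequality for the compact model is studied in \cite{Pa}. The bound on $C_P$ given in \cite{HP2} involves the reciprocal of the smallest mass of a configuration in a large compact set. We know of no earlier lower bound on $C_P$ that grows with the network. Our proofs do not use the results of these papers.

For reversible mean field diffusions, Poincar\'e inequalities that are uniform in the number of particles are known under conditions on the interaction \cite{GLWZ}. For non-reversible processes it is well known that $C_P$ can be much larger than $\trel$; see \cite{Ch} and \cite{EL}. The next theorem determines both quantities for the PJMP. Define $T_N$ by
\begin{equation}\label{TN}
T_N\,\phi(T_N)=\log N.
\end{equation}
Note that $T_N\to\infty$. One may think of $T_N$ as the time needed for every neuron to spike. Throughout, $\theta_0>0$ is a universal constant, fixed in Proposition \ref{mainProp}.

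\begin{theorem}\label{thmFull}
Fix $\phi$ as in (\ref{phi}) and $0<w_-<w$. There are $c,C,N_0>0$, depending only on $\phi,w_-,w$, such that the following holds whenever $N\ge N_0$ and
\[
w_-/N\le W_{i\to j}\le w/N\qquad\text{for all }i\ne j.
\]
\begin{enumerate}
\item[(i)] If the weights are generic, then $C_P\ge cNT_N^2$ and $\trel\ge cT_N$.
\item[(ii)] If $\theta\le\theta_0$, then $C_P\le CNT_N^2$ and $\trel\le CT_N$.
\end{enumerate}
\end{theorem}

Solving (\ref{TN}) in the two extreme cases gives the following orders.

\begin{cor}
In the setting of Theorem \ref{thmFull}, let the weights be generic and let $\theta\le\theta_0$. If $\inf_{x>0}\phi(x)/x>0$, then
\[
C_P\asymp N\log N,\qquad\trel\asymp\sqrt{\log N}.
\]
If $\phi$ is bounded, then $C_P\asymp N(\log N)^2$ and $\trel\asymp\log N$.
\end{cor}

\subsection{Poincar\'e inequalities and the number of synapses}
On an arbitrary graph we have the following lower bound, at any coupling strength.

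\begin{theorem}\label{thmFan}
Let the PJMP satisfy (\ref{phi})--(\ref{gen}), with generic weights. If some neuron has $d\ge2$ targets, then $C_P\ge c\,d$, where $c>0$ depends only on $\theta$.
\end{theorem}

Call $i$ and $j$ \emph{neighbours} if $W_{i\to j}+W_{j\to i}>0$.

\begin{theorem}\label{thmSparse}
Let the PJMP satisfy (\ref{phi})--(\ref{gen}), with $\phi$ bounded and $\theta\le\theta_0$. If every neuron has at most $d$ neighbours, then $C_P\le C$, where $C$ depends only on $d$ and $\|\phi\|_\infty$.
\end{theorem}

Together, the two theorems give a characterisation.

\begin{cor}
Fix a bounded $\phi$ as in (\ref{phi}) and $w$ with $\kappa w\le\theta_0$. Consider any family of finite networks with generic weights that satisfy (\ref{weights}), in which $W_{i\to j}>0$ exactly when $W_{j\to i}>0$. Then $C_P$ is bounded over the family if and only if the number of neighbours of a neuron is bounded over the family.
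\end{cor}

We do not know whether Theorem \ref{thmSparse} extends to unbounded intensities, nor its optimal dependence on $d$.

The paper is arranged as follows. Section \ref{sec:prelim} contains Lyapunov estimates that are uniform in $N$, and a comparison between $C_P$ and $\trel$. In Section \ref{sec:lower} we construct the test functions for the lower bounds. In Section \ref{sec:upper} we prove a variance estimate for weakly coupled networks, Proposition \ref{mainProp}, and deduce both upper bounds from it.

\section{Lyapunov estimates}\label{sec:prelim}

We use two standard facts about irreducible jump processes on a countable set \cite{MT}. First, if $V\ge0$ has finite sublevel sets and $\Ge V\le-1$ outside a finite set, then the process is non-explosive and positive recurrent. Second, for such a process, $\Ge V\le C-g$ with $V,g\ge0$ implies $\mu(g)\le C$.

For an integer $p\ge1$, take $V=\sum_j(x^j)^p$, whose sublevel sets in $\Omega$ are finite by (\ref{counts}). With $M=\max_jx^j$,
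\[
\Ge V\le\phi(M)\left[pwN(M+w)^{p-1}-M^p\right]\le C-\tfrac12M^p,
\]
where $C$ depends on the network. So $\mu$ exists, is unique, and has all polynomial moments. In particular, $\mu(\Ge g)=0$ for every $g$ of polynomial growth. The chain of successive configurations has invariant law
\[
\nu=\bphi\,\mu/\mu(\bphi).
\]

\begin{lemma}\label{moments}
For every $j$ and every integer $p\ge1$ we have $\mu(\phi_j^p)\le C(p,\theta)$. Moreover, there is $K=K(\theta)\ge1$ such that $\nu(\bphi>KN)\le e^{-N}$.
\end{lemma}

\begin{proof}
By (\ref{phi}),
\[
\Ge(\phi_j^p)\le p(1+\theta)^{p-1}\sum_i\kappa W_{i\to j}\phi_i\phi_j^{p-1}+\phi_j-\phi_j^{p+1}.
\]
Put $u_p=\max_j\mu(\phi_j^p)$. Integration and H\"older's inequality give
\[
u_{p+1}\le u_1+p\theta(1+\theta)^{p-1}u_p.
\]
Since $u_1^2\le u_2$, we get $u_1\le1+\theta$, and the first claim follows by induction.

A spike of $i$ increases $\bphi$ by at most $\theta+1-\phi_i$. As $se^{1-s}\le1$,
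\[
\Ge e^{\bphi}\le e^{\bphi}(Ne^\theta-\bphi)\le Ne^\theta\exp(2Ne^\theta)-\tfrac12\bphi e^{\bphi}.
\]
Using $\mu(\bphi)\ge N$, we obtain $\nu(e^{\bphi})\le2e^\theta\exp(2Ne^\theta)$. Markov's inequality gives the second claim.
\end{proof}

Let $S_t^i$ be the number of spikes of $i$ up to time $t$, and let $\Lambda_t^i=\int_0^t\phi_i(X_s)ds$ be its compensator. Because of the reset, these can be bounded uniformly in the initial configuration, even when $\phi$ is unbounded.

\begin{lemma}\label{activity}
Put $m_0=2e^\theta$. For all $x,i,t$ we have $\E^xS_t^i=\E^x\Lambda_t^i\le m_0(1+t)$. The bound on $\E^xS_t^i$ also holds if the rate of one neuron is set to zero. Furthermore, there is a universal $\gamma>0$ such that, for $\theta\le1$,
\begin{equation}\label{expmom}
\E^xe^{6\gamma\Lambda_t^i}\le2e^{t/4},\qquad\E^xe^{6\gamma S_t^i}\le2e^{t/4}.
\end{equation}
\end{lemma}

\begin{proof}
Each spike raises $\bphi$ by at most $\theta$, so $u(t)=\max_i\E^xS_t^i$ is finite, by comparison with a linear birth process. After its first spike, neuron $i$ has rate at most $1+\kappa\sum_jW_{j\to i}S_t^j$. Hence $u(t)\le1+t+\theta\int_0^tu(s)ds$, and $u(1)\le m_0$. The Markov property extends the bound to all $t$. The same argument applies when one neuron is silenced.

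Now let $\theta\le1$. We follow Khas'minskii's argument \cite{Kh}. Expanding the power and using the Markov property gives $\E^x(\Lambda_1^i)^n\le n!(2e)^n$. Choose $\lambda>0$ with $(1-2e\lambda)^{-1}=e^{1/4}$. Then $\E^xe^{\lambda\Lambda_t^i}\le e^{(t+1)/4}\le2e^{t/4}$. Define $\gamma$ by $e^{12\gamma}-1=\lambda$, so that $6\gamma\le\lambda$. Since $\exp(12\gamma S_t^i-\lambda\Lambda_t^i)$ is a supermartingale, the Cauchy--Schwarz inequality gives the bound for $S_t^i$.
\end{proof}

The next lemma adapts to unbounded rates the quadratic comparison in \cite[Theorem 1.3]{Ch}.

\begin{lemma}\label{compare}
We have $C_P\le8m_0N\,\trel(1+\trel)$.
\end{lemma}

\begin{proof}
Since $(\Ge f)^2\le2\bphi\,\Gamma(f,f)$, Dynkin's formula and Cauchy--Schwarz give
\[
(P_tf-f)^2\le2\int_0^tP_s\bphi\,ds\int_0^tP_s\Gamma(f,f)ds\le2m_0N(1+t)\int_0^tP_s\Gamma(f,f)ds.
\]
Thus $\mu((P_tf-f)^2)\le2m_0Nt(1+t)\En(f)$. For $t>\trel$, the left hand side is at least $\frac14\Var_\mu(f)$ by the triangle inequality.
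\end{proof}

\section{proof of the lower bounds}\label{sec:lower}

\subsection{a neuron with many targets}
We prove Theorem \ref{thmFan}. In this subsection all constants depend only on $\theta$.

Let $J$ be the set of the $d$ targets of neuron $1$, and write $n_j=n_{1j}$ for $j\in J$. By genericity, $n_j$ is a function on $\Omega$, and $n_j\le x^j/W_{1\to j}$. It increases by one when $1$ spikes, becomes zero when $j$ spikes, and is otherwise unchanged. The identity $\mu(\Ge n_j^p)=0$ gives, with norms in $L^p(\mu)$,
\begin{equation}\label{nmom}
\|n_j\|_p^p\le\mu(\phi_jn_j^p)=\mu\big(\phi_1[(n_j+1)^p-n_j^p]\big)\le p\|\phi_1\|_p(1+\|n_j\|_p)^{p-1}.
\end{equation}
By Lemma \ref{moments}, it follows that $\|n_j\|_p\le C(p,\theta)$.

Consider
\[
f=\frac1{d^2}\sum_{j,l\in J}|n_j-n_l|.
\]
A spike of neuron $1$ does not change $f$. More generally, $\nabla_if=0$ for $i\notin J$, while $|\nabla_jf|\le2n_j/d$ for $j\in J$. Therefore
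\[
\En(f)\le\frac2{d^2}\sum_{j\in J}\mu(\phi_jn_j^2)\le\frac Cd.
\]
It remains to show that $\Var_\mu(f)\ge c$.

We first bound the mean from below. By (\ref{nmom}) with $p=1$,
\[
1\le\mu(\phi_1)^2=\mu(\phi_jn_j)^2\le\mu(n_j)\,\mu(\phi_j^2n_j),
\]
so $\mu(n_j)\ge c$. For $j\ne l$, the function $u=|n_j-n_l|$ satisfies $\Ge u=\phi_j(n_l-u)+\phi_l(n_j-u)$. Hence $\mu((\phi_j+\phi_l)u)\ge\mu(n_j)\ge c$. Cauchy--Schwarz and the moment bounds now give $\mu(u)\ge c'$. Thus $\mu(f)\ge c_0$ for a constant $c_0>0$.

Next we show that $f$ is small with probability bounded from below. Let $\widehat\E$ refer to the process started from $\mu$ with the rate of neuron $1$ set to zero. For this process, $n_j$ never increases and is reset at rate at least one. So $\widehat\E f(X_T)\le Ce^{-T}\le c_0/8$ for a suitable constant $T$. Also
\[
\phi_1(X_t)\le\phi_1(X_0)+\kappa\sum_jW_{j\to1}S_t^j,
\]
and Lemmas \ref{moments} and \ref{activity} give $\widehat\E\int_0^T\phi_1(X_t)dt\le C_1$. Restrict the true stationary process to the event that neuron $1$ does not spike before $T$. By Markov's inequality, applied twice,
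\[
\mu(f\le c_0/2)\ge\widehat\E\left[e^{-\int_0^T\phi_1(X_t)dt};\ f(X_T)\le c_0/2\right]\ge\tfrac12e^{-4C_1}.
\]
Hence $\Var_\mu(f)\ge c_0^2e^{-4C_1}/8$, which proves Theorem \ref{thmFan}. \qed

\subsection{the fully connected network}
We prove Theorem \ref{thmFull}(i). Here constants depend only on $\phi$ and $w$, and $N$ is large.

The guiding example is a shift register, for which slowly varying sums of the entries relax slowly (see \cite[Example 6]{EL}). Our network differs from it in two ways: it stores its past only approximately, and the spikes are dependent. We deal with the dependence by following a rare pattern, namely two nearby spikes of neuron $1$.

Let $(\xi_k)_{k\in\mathbb Z}$ be the stationary chain of successive configurations. Thus $\xi_k$ has law $\nu$ and $\xi_k=\Delta_{I_k}\xi_{k-1}$, where, given the past, $I_k=i$ with probability $(\phi_i/\bphi)(\xi_{k-1})$. Seen from time $0$, we say that the spike $I_{1-k}$ has \emph{rank} $k\ge1$. The \emph{age} of neuron $j$ is $a_j=\sum_in_{ij}$, the number of spikes in the network since its own last spike. By genericity, $a_j$ and $n_j=n_{1j}$ are functions on $\Omega$, with $n_1=0$.

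Put $\epsilon=\min\{1/80,1/(6w)\}$ and
\[
L=\lfloor\epsilon NT_N\rfloor,\qquad \ell=\lceil N^{9/10}\rceil,\qquad h=\lceil N^{1/4}\rceil,\qquad \eta=\frac h\ell,\qquad q=\frac{\phi(T_N)}N.
\]
Then $2N\le L\le N\log N$, $q\le(\log N)/N$ and $Lq\le\epsilon\log N$. A neuron of age at most $6L$ has potential at most $T_N$, and so it is the next to spike with conditional probability at most $q$. By Lemma \ref{moments},
\begin{equation}\label{freq}
\PP(I_k=1)=\mu(\phi_1)/\mu(\bphi)\le C/N.
\end{equation}

We first show that the ages leave no large gap. Let $\Good$ be the set of configurations in which, for every integer $1\le k\le5L$, some neuron has its age in $[k,k+h)$.

\begin{lemma}\label{gaps}
For large $N$, we have $\nu(\Good^c)\le N^{-10}$.
\end{lemma}

\begin{proof}
Fix $k$ and reveal, in chronological order, the block of spikes with ranks in $[k+1,k+h]$. At each step, the conditional probability of repeating a neuron already seen in the block is at most $hq$. So the block contains at least $h/2$ distinct neurons, except with probability at most $2^h(hq)^{h/2}$. It suffices that one of these neurons stays silent during the remaining $k$ steps.

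While they stay silent, their ages are at most $6L$. Suppose that $u$ of them are still silent when $n$ steps remain. We claim that they all spike in these steps with conditional probability at most $r_n^u$, where $r_n=1-(1-q)^n$. This is clear if $n=0$ or $u=0$. If one of them spikes next with probability $p\le uq$, then
\[
(1-p)r_n^u+pr_n^{u-1}\le r_n^u+uq(1-r_n)r_n^{u-1}\le\big(r_n+q(1-r_n)\big)^u=r_{n+1}^u,
\]
which proves the claim by induction.

Since $(1-q)^{5L}\ge e^{-10Lq}\ge N^{-1/8}$, we have $r_k^{h/2}\le\exp(-N^{1/8}/2)$. A union bound over $k$ completes the proof.
\end{proof}

Let $k_1<k_2<\cdots$ be the ranks of the spikes of neuron $1$. They are not functions of $\xi_0$, and we estimate them by
\[
\alpha_m=\min\{a_j:n_j\ge m\},\qquad\min\emptyset=\infty.
\]
At time $0$ we have $n_j\ge m$ if and only if $a_j\ge k_m$. Therefore
\begin{equation}\label{alpha}
\alpha_m\ge k_m\ \text{ always},\qquad \alpha_m<k_m+h\ \text{ if }\xi_0\in\Good\text{ and }k_m\le5L.
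\end{equation}
Define
\[
A(s)=\big(\min\{s/L,\,1,\,3-s/L\}\big)_+,\qquad B(s)=\big(\min\{1,\,2-s/\ell\}\big)_+.
\]
The test function is
\[
f=\max_{m\ge1}A(\alpha_m)B(\alpha_{m+1}-\alpha_m)\in[0,1],
\]
where the factor $B$ is taken to be zero if $\alpha_{m+1}=\infty$. We compare it with
\[
F_0=\max_mA(k_m)B(k_{m+1}-k_m),\qquad M_r=\max_{m:\,(r-1)L<k_m\le rL}B(k_{m+1}-k_m),
\]
for $r=1,2,3$, an empty maximum being zero. By stationarity, $M_1,M_2,M_3$ have the same law. Put $v=\E M_1^2$.

Suppose that $\xi_0\in\Good$ and $k_m\le3L$. Then
\begin{equation}\label{Bclose}
|B(\alpha_{m+1}-\alpha_m)-B(k_{m+1}-k_m)|\le\eta.
\end{equation}
If $k_{m+1}\le5L$, this follows from (\ref{alpha}). Otherwise both arguments exceed $2L-h\ge2\ell$, and both terms vanish. The indices with $k_m>3L$ contribute to neither $f$ nor $F_0$. Since $A$ is $1/L$-Lipschitz, we conclude that
\begin{equation}\label{fclose}
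|f(\xi_0)-F_0|\le2\eta\qquad\text{if }\xi_0\in\Good.
\end{equation}

\begin{lemma}\label{variance}
We have $v\ge cN^{-1/10}$ and $\Var_\mu(f)\ge cv$.
\end{lemma}

\begin{proof}
Generate the last $L$ spikes from independent uniform variables, choosing neuron $1$ when the variable is at most $\phi_1/\bphi$. With probability at least $c\ell/N$, one of the first $N$ variables is below $1/(KN)$, and the first such variable is followed by another within $\ell$ steps. If moreover $\bphi\le KN$ throughout, then $M_1=1$. By Lemma \ref{moments},
\[
v\ge c\ell/N-Le^{-N}\ge c'N^{-1/10}.
\]
As $F_0\ge M_2$, inequality (\ref{fclose}) gives $\nu(f^2)\ge v-4\eta-N^{-10}\ge v/2$. Hence
\[
\mu(f^2)=\mu(\bphi)\,\nu(f^2/\bphi)\ge K^{-1}\big(\nu(f^2)-e^{-N}\big)\ge cv.
\]

If $\xi_0\in\Good$ and $f(\xi_0)>0$, then neuron $1$ has a spike of rank at most $4L$ and spikes again within the following $3\ell$ steps. During these steps its age is at most $3\ell$. By (\ref{freq}),
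\[
\nu(f>0)\le4L\cdot\frac CN\cdot3\ell q+N^{-10}\le C'N^{-1/10}\log N.
\]
Since $d\mu/d\nu=\mu(\bphi)/\bphi\le C$, we get $\mu(f>0)\le1/2$ for large $N$. Finally, by Cauchy--Schwarz, $\mu(f)^2\le\mu(f>0)\mu(f^2)\le\mu(f^2)/2$.
\end{proof}

\begin{lemma}\label{energy}
We have $\En(f)\le CNv/L^2$.
\end{lemma}

\begin{proof}
Work on the event that $\xi_0,\xi_1\in\Good$. Call the step from $\xi_0$ to $\xi_1$ \emph{exceptional} if $I_1=1$, or if $I_1$ is the neuron of age $\alpha_m(\xi_0)$ for some $m$ with $k_m\le5L$. Distinct neurons have distinct ages, and the ages in question are at most $6L$. By (\ref{freq}), the expected number of such $m$ is at most $5CL/N$. An exceptional step therefore has probability at most
\[
\frac CN(1+5Lq)\le C'\,\frac{\log N}N.
\]
Let $F_1$ be defined as $F_0$, but from time $1$. All old ranks increase by one, and a new spike has rank one, so $|F_1-F_0|\le1/L$. By (\ref{fclose}), even an exceptional step changes $f$ by at most $5\eta$.

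Suppose now that the step is not exceptional. Then no $\alpha_m$ decreases, and those with $k_m\le5L$ increase by exactly one. The terms of $f$ with $k_m>3L$ remain zero. For $k_m\le3L$, the factor $B(\alpha_{m+1}-\alpha_m)$ does not change: its argument is constant if $k_{m+1}\le5L$, and otherwise it remains above $2\ell$. So (\ref{Bclose}) gives
\[
|f(\xi_1)-f(\xi_0)|\le\frac{\max\{M_1,M_2,M_3\}+\eta}L.
\]
Combining the cases with Lemma \ref{gaps},
\[
\E\big(f(\xi_1)-f(\xi_0)\big)^2\le\frac{6v+2\eta^2}{L^2}+C\eta^2\frac{\log N}N+2N^{-10}\le\frac{C'v}{L^2}.
\]
In the last step we used $\eta^2\le CN^{-13/10}$, $v\ge cN^{-1/10}$ and $L\le N\log N$. The lemma follows from $\En(f)=\frac12\mu(\bphi)\,\E(f(\xi_1)-f(\xi_0))^2$.
\end{proof}

Lemmas \ref{variance} and \ref{energy} give $C_P\ge cL^2/N\ge c'NT_N^2$. Since $T_N\to\infty$, Lemma \ref{compare} then gives $\trel\ge c''T_N$. This proves Theorem \ref{thmFull}(i). \qed

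Genericity was used only to read $a_j$ and $n_j$ from $x^j$. The same lower bounds therefore hold if one starts from equal weights and multiplies those leaving neuron $1$ by an irrational number, however close to one.

\section{proof of the upper bounds}\label{sec:upper}

\subsection{a variance estimate at weak coupling}
In this subsection the graph is arbitrary, $\phi$ may be unbounded, $\theta\le1$, and $C$ denotes universal constants. For a function $g(t,x)$, put
\[
\|g\|_{(i)}^2=\int_0^\infty\mu\big(\phi_i\,g(t,\cdot)^2\big)dt.
\]
Let $f$ be bounded and set $G_i(t,x)=\nabla_iP_tf(x)$. We have $\frac d{dt}\mu((P_tf)^2)=-2\En(P_tf)$, and $P_tf\to\mu(f)$ pointwise. Hence
\begin{equation}\label{varid}
\Var_\mu(P_Tf)=\sum_i\|\one_{t\ge T}\,G_i\|_{(i)}^2.
\end{equation}

To estimate $G_i$ we must compare the processes started from $x$ and from $\Delta_ix$. In \cite{HP1} this is done by Cauchy--Schwarz with the ratio of the two transition probabilities. We use a likelihood ratio on paths instead, combined with a coupling. The unbounded factor $\phi_i$ in (\ref{varid}) will be absorbed by the following lemma, in which $\gamma$ is the constant of Lemma \ref{activity}.

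\begin{lemma}\label{damping}
For every $H\ge0$ and every $i$,
\begin{align*}
\int_0^\infty\!\!\int\phi_i(x)\,\E^x\big[e^{-\gamma\Lambda_u^i}H(X_u)\big]\mu(dx)\,du&\le C\mu(H),\\
\int_0^\infty\!\!\int\phi_i(x)\,\E^{\Delta_ix}\big[e^{-\gamma S_u^i}H(X_u)\big]\mu(dx)\,du&\le C\mu(H).
\end{align*}
\end{lemma}

\begin{proof}
Take the stationary process indexed by $\R$. The first expression equals
\[
\E\Big[H(X_0)\int_0^\infty\phi_i(X_{-u})e^{-\gamma\int_{-u}^0\phi_i(X_s)ds}du\Big]\le\frac{\mu(H)}\gamma.
\]
By the compensation formula and the Markov property, the second equals $\E[H(X_0)\sum_se^{-\gamma n(s)}]$. Here $s$ runs over the negative spike times of $i$, and $n(s)$ counts the spikes of $i$ in $(s,0]$. The sum is at most $(1-e^{-\gamma})^{-1}$.
\end{proof}

Fix $i$ and $x$. We construct a pair $(Y,Z)$, started from $(x,\Delta_ix)$, with two kinds of moves. A \emph{joint spike} of $j$ applies $\Delta_j$ to both components. A \emph{solo spike} applies $\Delta_i$ to $Y$ only. Put
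\[
p_i=\min\{\phi_i(Y),\phi_i(Z)\},\qquad p_j=\phi_j(Y)\ \ (j\ne i),\qquad b_j=\phi_j(Z)-p_j.
\]
We consider two laws for the pair. Under both, solo spikes occur at rate $\phi_i(Y)-p_i$. Joint spikes of $j$ occur at rate $p_j$ under $\bP$, and at rate $p_j+b_j$ under $\bQ$. Thus $Y$ is the PJMP under $\bP$, and $Z$ is the PJMP under $\bQ$. For the pair, $S^j$ and $\Lambda^j$ will refer to $Y$.

Let $\sigma_i$ be the time of the first joint spike of $i$. For $j\ne i$, let $\sigma_j$ be the time of the first joint spike of $j$ after $\sigma_i$. All joint rates are at least one, so
\begin{equation}\label{sigma}
\max\{\bP(\sigma_j>u),\bQ(\sigma_j>u)\}\le(1+u)e^{-u}\le2e^{-u/2}\qquad\text{for all }j.
\end{equation}

A solo spike requires $Y^i>Z^i$. Once $i$ has spiked in $Y$, we have $Y^i\le Z^i$, and every move preserves this inequality. So there is at most one solo spike, and it precedes $\sigma_i$. For $j\ne i$, the difference $Z^j-Y^j$ starts at $W_{i\to j}$, is set to zero by a joint spike of $j$, is lowered by $W_{i\to j}$ by the solo spike, and is otherwise constant. Consequently $|Z^j-Y^j|\le W_{i\to j}$ for $j\ne i$, and for every $j$ we have $Y^j=Z^j$ from time $\sigma_j$ on.

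Let $J_i$ consist of $i$ and its targets. We have shown that $Y$ and $Z$ always agree outside $J_i$, and that they coincide from time
\[
\tau=\max_{j\in J_i}\sigma_j
\]
on. Also $Z_u^i\le wU_u$, where $U_u=w^{-1}\sum_jW_{j\to i}S_u^j$. Therefore
\begin{equation}\label{bbound}
|b_j(u)|\le\theta_{ij}(1+U_u)\one_{u<\sigma_j},\qquad\text{where }\theta_{ii}=\theta,\quad\theta_{ij}=\kappa W_{i\to j}\ \ (j\ne i).
\end{equation}
For $j\ne i$ we also have the simpler bound $|b_j|\le\theta_{ij}$.

Both laws are non-explosive and allow the same moves. The density of $\bQ$ with respect to $\bP$ up to time $u$ is thus
\[
R_u=\prod_{j=1}^NR_u^j,\qquad R_u^j=e^{-\int_0^ub_j(s)ds}\prod_{s\le u}\Big(1+\frac{b_j(s-)}{p_j(s-)}\Big),
\]
where the last product runs over the joint spikes of $j$.

\begin{lemma}\label{density}
Put $\Xi_u=R_u^2(1+U_u)^2e^{\gamma\Lambda_u^i}$. If $\theta$ is below a universal constant, then $\E_\bP\Xi_u^2\le Ce^{u/4}$, uniformly in $i$ and $x$.
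\end{lemma}

\begin{proof}
Since $b_i\ge0$, and $b_i=0$ from time $\sigma_i$ on, we have $R_u^i\le1+\theta U_u\le1+U_u$. Let $\widetilde R=\prod_{j\ne i}R^j$. Then $\widetilde R_u^{12}$ is the product of a nonnegative $\bP$-local martingale started at one and
\[
\exp\int_0^u\sum_{j\ne i}p_j\Big[\Big(1+\frac{b_j}{p_j}\Big)^{12}-1-12\frac{b_j}{p_j}\Big]ds.
\]
As $p_j\ge1$ and $|b_j|\le\theta_{ij}\le1$, the integrand is at most $C\sum_{j\ne i}\theta_{ij}^2\le C\theta^2$. So $\E_\bP\widetilde R_u^{12}\le e^{u/4}$ for small $\theta$.

By (\ref{weights}), Jensen's inequality and (\ref{expmom}),
\[
\E_\bP(1+U_u)^{24}\le C\,\E_\bP e^{6\gamma U_u}\le2Ce^{u/4}.
\]
Now apply H\"older's inequality, with three equal exponents, to $\Xi_u^2\le\widetilde R_u^4(1+U_u)^8e^{2\gamma\Lambda_u^i}$, and use (\ref{expmom}) for the last factor.
\end{proof}

We measure the time that the pair takes to meet by
\[
\varepsilon(T)=\sup_{t\ge T}\ \sup_{i,x}\ e^{t/8}\big(\bP(\tau>t)+\bQ(\tau>t)\big)^{1/2}.
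\]

\begin{proposition}\label{mainProp}
There are universal constants $\theta_0\in(0,1]$ and $C$ with the following property. Let the PJMP satisfy (\ref{phi})--(\ref{gen}) with $\theta\le\theta_0$. Let $f,f_1,\dots,f_N$ be bounded functions such that $f_i$ depends only on the coordinates outside $J_i$. Then, for every $T\ge0$,
\[
\Var_\mu(P_Tf)^{1/2}\le\frac14\Var_\mu(f)^{1/2}+C\Big(\varepsilon(T)\sum_i\mu\big((f-f_i)^2\big)\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Under $\bQ$, neuron $j$ of $Y$ spikes at rate $\phi_j(Y)+b_j$. Hence $u\mapsto P_{t-u}f(Y_u)$ has drift $\sum_jb_j(u)G_j(t-u,Y_u)$. Dynkin's formula applies, because all rates are bounded by an affine function of the number of spikes of $Z$, which is integrable. Since $\E_\bQ f(Z_t)=P_tf(\Delta_ix)$, we obtain
\begin{equation}\label{renewal}
G_i=D_i+\sum_j\K_{ij}G_j,
\end{equation}
where
\[
D_i(t,x)=\E_\bQ[f(Z_t)-f(Y_t)],\qquad \K_{ij}g(t,x)=\int_0^t\E_\bP\big[R_ub_j(u)g(t-u,Y_u)\big]du.
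\]

A) We bound the operators $\K_{ij}$. By (\ref{bbound}) and Cauchy--Schwarz,
\[
\K_{ij}g(t,x)^2\le\theta_{ij}^2\int_0^\infty\E_\bP[\Xi_u;\sigma_j>u]\,du\ \int_0^t\E^x\big[e^{-\gamma\Lambda_u^i}g(t-u,X_u)^2\big]du.
\]
By Lemma \ref{density} and (\ref{sigma}), the first integrand is at most $Ce^{-u/8}$. Multiply by $\phi_i(x)$ and integrate over $t$ and $\mu(dx)$. Lemma \ref{damping}, with $H=\int_0^\infty g(t,\cdot)^2dt$, and the bound $\phi_j\ge1$ give
\[
\|\K_{ij}g\|_{(i)}\le C\theta_{ij}\|g\|_{(j)}.
\]
The row and column sums of the matrix $(\theta_{ij})$ are at most $2\theta$, and so its norm on $\ell^2$ is at most $2\theta$. Choose $\theta_0$ small enough that Lemma \ref{density} applies and $2C\theta_0\le1/4$. By (\ref{varid}) with $T=0$,
\begin{equation}\label{Kbound}
\Big(\sum_i\Big\|\sum_j\K_{ij}G_j\Big\|_{(i)}^2\Big)^{1/2}\le\frac14\Var_\mu(f)^{1/2}.
\end{equation}

B) We bound $D_i$. Put $g=f-f_i$. Since $f_i(Y_t)=f_i(Z_t)$,
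\[
D_i(t,x)=\E_\bQ[g(Z_t);\tau>t]-\E_\bP[R_tg(Y_t);\tau>t].
\]
Let $\widetilde S_t$ count the spikes of $i$ in $Z$. By Cauchy--Schwarz,
\begin{align*}
D_i(t,x)^2\le{}&2\,\E_\bQ\big[e^{\gamma\widetilde S_t};\tau>t\big]\ \E^{\Delta_ix}\big[e^{-\gamma S_t^i}g(X_t)^2\big]\\
&+2\,\E_\bP[\Xi_t;\tau>t]\ \E^x\big[e^{-\gamma\Lambda_t^i}g(X_t)^2\big].
\end{align*}
For $t\ge T$, the first expectation in each line is at most $C\varepsilon(T)$. This follows from Cauchy--Schwarz, together with (\ref{expmom}) for the first line and Lemma \ref{density} for the second. Lemma \ref{damping} now gives
\[
\|\one_{t\ge T}D_i\|_{(i)}^2\le C\varepsilon(T)\mu\big((f-f_i)^2\big).
\]
The proposition follows from this bound, (\ref{varid}), (\ref{renewal}) and (\ref{Kbound}).
\end{proof}

\subsection{the fully connected network}
We prove Theorem \ref{thmFull}(ii). Let
\[
s(t)=\sup_{x,j}\PP^x(S_t^j=0).
\]
This function is nonincreasing and submultiplicative, and $s(t)\le e^{-t}$.

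Divide $[0,t]$ into three equal intervals. If every neuron of $Y$ spikes in each of them, then $\sigma_i\le2t/3$, because there is at most one solo spike, and hence $\tau\le t$. The same holds with $Z$ in place of $Y$. Therefore
\[
\bP(\tau>t)+\bQ(\tau>t)\le6Ns(t/3)\le6Ne^{-t/4}s(t/12),
\]
so that $\varepsilon(T)^2\le6Ns(T/12)$.

Put $r=4\max\{1,1/w_-\}T_N$. The number of spikes of the neurons other than $j$ during $[0,r]$ dominates a Poisson variable of mean $(N-1)r$. It is thus at least $Nr/4$, except with probability $e^{-cNr}$. In that case, if $j$ has not spiked, its potential at time $r$ is at least $w_-r/4\ge T_N$. By (\ref{TN}), for large $N$,
\[
s(2r)\le e^{-cNr}+e^{-r\phi(T_N)}\le2N^{-4}.
\]
Hence $\varepsilon(24r)\le4N^{-3/2}$. Proposition \ref{mainProp}, with the constant functions $f_i=\mu(f)$, gives
\[
\Var_\mu(P_{24r}f)^{1/2}\le\Big(\frac14+2CN^{-1/4}\Big)\Var_\mu(f)^{1/2}.
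\]
So $\trel\le24r$ for large $N$, and Lemma \ref{compare} gives the bound on $C_P$. \qed

\subsection{networks of bounded degree}
We prove Theorem \ref{thmSparse}. Now constants depend only on $d$ and $\|\phi\|_\infty$. For $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,N\}^k$, write $\nabla_{\mathbf j}=\nabla_{j_1}\cdots\nabla_{j_k}$, and for bounded $g$ put
\[
H_k(g)=\sum_{\mathbf j\in\{1,\dots,N\}^k}\mu\big((\nabla_{\mathbf j}g)^2\big).
\]

We first bound the variance by these higher differences. Let $g_i=\prod_{j\in J_i}(1+\nabla_j)g$, with the factors in any fixed order. This is $g$ evaluated after every neuron of $J_i$ has spiked once, and so it does not depend on the coordinates in $J_i$. The difference $g_i-g$ is a sum of fewer than $2^{d+1}$ terms $\nabla_{\mathbf j}g$, of orders between $1$ and $d+1$, with all indices in $J_i$. Each $\mathbf j$ occurs for at most $d+1$ values of $i$. By (\ref{sigma}), $\varepsilon(0)\le2\sqrt{d+1}$. Proposition \ref{mainProp} with $T=0$ therefore gives
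\begin{equation}\label{higher}
\Var_\mu(g)\le C\sum_{k=1}^{d+1}H_k(g).
\end{equation}

To return to first differences, we use the smoothing effect of the semigroup. The argument combines a commutator computation in the style of Bakry and \'Emery \cite{BE} with time dependent weights, as used by H\'erau \cite{He}.

\begin{lemma}\label{smoothing}
For $0<t\le1$ and $1\le k\le d+1$, we have $t^{k-1}H_k(P_tf)\le C\En(f)$.
\end{lemma}

\begin{proof}
Write $j\sim l$ if $j$ and $l$ are equal or are neighbours. If $j\not\sim l$, then $\Delta_j$ and $\Delta_l$ commute, and $\Delta_j$ does not change $x^l$. So in
\[
[\nabla_{\mathbf j},\Ge]g=\sum_l\big(\nabla_{\mathbf j}(\phi_l\nabla_lg)-\phi_l\nabla_l\nabla_{\mathbf j}g\big)
\]
only the indices $l$ with $l\sim j_r$ for some $r$ contribute. There are at most $k(d+1)$ of them.

Expand $\nabla_{\mathbf j}(\phi_l\nabla_lg)$ by the rule $\nabla_j(uv)=(u\circ\Delta_j)\nabla_jv+(\nabla_ju)v$. This gives at most $2^k$ terms of the form $\psi(x^l)\nabla_{\mathbf j'}\nabla_lg$. Here $|\psi|\le2^k\|\phi\|_\infty$, and $\mathbf j'$ is obtained from $\mathbf j$ by deleting some entries, each of which satisfies $j_r\sim l$. Given $(\mathbf j',l)$, there are at most $C$ possibilities for $\mathbf j$. Hence
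\[
\sum_{\mathbf j}\mu\big(([\nabla_{\mathbf j},\Ge]g)^2\big)\le C\sum_{m=1}^{k+1}H_m(g).
\]

Abbreviate $H_k=H_k(P_tf)$. For every bounded $u$ we have $2\mu(u\Ge u)=-2\En(u)\le-\sum_l\mu((\nabla_lu)^2)$. Applying this to $u=\nabla_{\mathbf j}P_tf$, we obtain
\[
\frac{dH_k}{dt}\le-H_{k+1}+CH_k^{1/2}\Big(\sum_{m=1}^{k+1}H_m\Big)^{1/2}\le-\frac12H_{k+1}+C'\sum_{m=1}^kH_m.
\]
Consider
\[
\Psi(t)=\sum_{k=1}^{d+1}\frac{(t/2)^{k-1}}{(k-1)!}H_k.
\]
In $\Psi'$, the derivative of the coefficient of $H_{k+1}$ is cancelled by the term $-\frac12H_{k+1}$ above. For $t\le1$ the coefficients decrease with $k$, and so $\Psi'\le C\Psi$. Since $\Psi(0)=H_1(f)\le2\En(f)$, Gronwall's inequality proves the lemma.
\end{proof}

Finally, apply (\ref{higher}) to $g=P_1f$ and use Lemma \ref{smoothing}:
\begin{align*}
\Var_\mu(f)&=2\int_0^1\En(P_tf)dt+\Var_\mu(P_1f)\\
&\le\|\phi\|_\infty\int_0^1H_1(P_tf)dt+C\sum_{k=1}^{d+1}H_k(P_1f)\le C'\En(f).
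\end{align*}
This proves Theorem \ref{thmSparse}. \qed

\begin{thebibliography}{99}

\bibitem{BE} D. Bakry and M. \'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math. 1123, Springer (1985), 177--206.

\bibitem{Ch} S. Chatterjee, \emph{Spectral gap of nonreversible Markov chains}, arXiv:2310.10876.

\bibitem{EL} A. Eberle and F. L\"orler, \emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.

\bibitem{GL} A. Galves and E. L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets}, J. Stat. Phys. 151 (2013), 896--921.

\bibitem{GLWZ} A. Guillin, W. Liu, L. Wu and C. Zhang, \emph{Uniform Poincar\'e and logarithmic Sobolev inequalities for mean field particles systems}, arXiv:1909.07051.

\bibitem{He} F. H\'erau, \emph{Short and long time behavior of the Fokker--Planck equation in a confining potential and applications}, J. Funct. Anal. 244 (2007), 95--118.

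\bibitem{HP1} P. Hodara and I. Papageorgiou, \emph{Poincar\'e-type inequalities for compact degenerate pure jump Markov processes}, Mathematics 7 (2019), article 518.

\bibitem{HP2} P. Hodara and I. Papageorgiou, \emph{Concentration and Poincar\'e type inequalities for a degenerate pure jump Markov process}, arXiv:1904.07090.

\bibitem{Kh} R. Z. Khas'minskii, \emph{On positive solutions of the equation $\mathfrak Au+Vu=0$}, Theory Probab. Appl. 4 (1959), 309--318.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes}, Adv. Appl. Probab. 25 (1993), 518--548.

\bibitem{Pa} I. Papageorgiou, \emph{Modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}, J. Stat. Phys. 178 (2020), 1293--1318.

\end{thebibliography}

\end{document}
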